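\documentclass[envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{a4wide}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\up}{{\uparrow}}

\title{Characterizing Successful Single Term Formulas\\ in Multi-agent S5}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
A formula is successful if it is still true after its own truthful public announcement. Saraf and Sourabh classified the successful single term formulas $E_1\ldots E_n\alpha$ of multi-agent S5 in which no agent occurs twice, and left the general case open. We settle it by a syntactic criterion that applies to every string of knowledge and possibility operators and every number of agents. For contingent propositional $\alpha$, the criterion can be checked in $O(n^3)$ steps. We also characterize the super-successful single term formulas, and the successful conjunctions of single term formulas whose propositional parts satisfy a freeness condition, as propositional letters do.
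\end{abstract}

\section{Introduction}

In Public Announcement Logic (PAL), introduced by Plaza \cite{plaza}, announcing a formula removes the worlds at which it is false. This changes what the agents know, and so it can falsify the formula just announced. The standard example is the Moore sentence $p\land\neg K_ap$. Formulas for which this never happens are called successful, and describing them syntactically is a long-standing problem \cite{benthem,secret,DEL}.

Holliday and Icard \cite{holliday} solved the problem for one agent. For several agents, Saraf and Sourabh \cite{SS} studied the class $\mathcal L_{\mathrm{sterm}}$ of \emph{single term formulas} $E_1\ldots E_n\alpha$. Here $\alpha$ is propositional, and each $E_i$ is a knowledge operator $K_a$ or its dual $L_a$. Their main result concerns \emph{simple} formulas, in which no agent occurs twice: such a formula, with $\alpha$ contingent, is successful iff no $L$ lies in the scope of a $K$. They showed that this test fails for \emph{compound} formulas, in which agents are repeated, and left the classification of those formulas open.

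The purpose of this paper is to classify all of $\mathcal L_{\mathrm{sterm}}$. Each single term formula with contingent $\alpha$ has a unique shortest equivalent form $t$. A cancellation procedure picks out a final segment of $t$, which we call its residue. Theorem~\ref{thm:main} says that $t$ is successful iff every $L$ operator of the residue passes one of two tests. Either its agent is the outermost agent of $t$, or a string of operators recording the path to its witness implies $t$. All these notions are defined by rules on strings, and the criterion can be checked in cubic time. For two agents it becomes a numerical inequality (Theorem~\ref{thm:two}).

The method also characterizes the successful conjunctions of any number of single term formulas, simple or compound, provided their propositional parts form a free set in the sense of Definition~\ref{def:free} (Theorem~\ref{thm:conj}). It characterizes the super-successful single term formulas as well (Theorem~\ref{thm:super}). Finally, we show that the successful operator strings do not form a context-free language, even for two agents (Theorem~\ref{thm:cf}). In particular, the test for simple formulas cannot be extended by any finite list of forbidden substrings or subsequences. We do not solve the problem for the whole language of PAL.

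Section 2 fixes notation and reviews earlier work. Section 3 treats single term formulas and Section 4 their conjunctions. Section 5 contains the results on super-success and context-freeness, and Section 6 discusses what remains open.

\section{Preliminaries and Previous Work}

A model is a triple $M=(W,(R_a)_{a\in I},V)$, where each $R_a$ is an equivalence relation on $W$ and $V$ is a valuation. The formula $K_a\psi$ holds at $x$ if $\psi$ holds throughout the $R_a$-class of $x$, and $L_a\psi$ holds at $x$ if $\psi$ holds somewhere in that class. Submodels are always induced, and $M|_\phi$ is the submodel on the worlds satisfying $\phi$. Logical equivalence is written $\equiv$.

\begin{definition}[\textbf{Successful and super-successful formulas}]
A formula $\phi$ is successful if $M,x\models\phi$ always implies $M|_\phi,x\models\phi$. It is super-successful \cite{holliday} if $M,x\models\phi$ always implies $N,x\models\phi$ for every $N$ with $M|_\phi\subseteq N\subseteq M$.
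\end{definition}

Both properties are invariant under logical equivalence.

We say \emph{term} for single term formula. A term $t=E_1\ldots E_n\alpha$ has \emph{length} $|t|=n\geq0$ and \emph{matrix} $\alpha$. We write $a_i$ for the agent of $E_i$, and call $i$ a \emph{$K$-position} or an \emph{$L$-position} according to the kind of $E_i$. The \emph{head} of $t$ is $a_1$; a term of length $0$ has no head. The \emph{subterms} of $t$ are
\[t_i=E_{i+1}\ldots E_n\alpha\qquad(0\le i\le n).\]
If $\alpha$ is a tautology or a contradiction, then $t$ is equivalent to $\alpha$ and is super-successful. Only the remaining, \emph{contingent}, matrices need to be considered.

We use the following standard facts about S5. The operators are monotone, and $K_a\psi\to\psi$ and $\psi\to L_a\psi$ are valid. A term $t$ with head $a$ has a constant truth value on each $R_a$-class, so $K_at\equiv t\equiv L_at$. By symmetry of $R_a$,
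\begin{equation}\label{eq:adj}
L_a\psi\to\chi\text{ is valid}\quad\text{iff}\quad\psi\to K_a\chi\text{ is valid}.
\end{equation}

\begin{definition}[\textbf{Free set of matrices}]\label{def:free}
Let $\mathsf A$ be a finite set of pairwise inequivalent propositional formulas, ordered by tautological implication. It is free if, for every upward closed $B\subseteq\mathsf A$, some truth assignment makes the members of $B$ true and the other members of $\mathsf A$ false.
\end{definition}

\begin{example}
The set $\{\alpha\}$ is free iff $\alpha$ is contingent. Every finite set of propositional letters is free. Two inequivalent formulas $\alpha,\beta$ form a free set iff $\alpha\land\beta$ and $\neg\alpha\land\neg\beta$ are both satisfiable. Thus $\{p,p\land q\}$ is free and $\{p,\neg p\}$ is not.
\end{example}

\emph{From now on all matrices come from a fixed free set $\mathsf A$.} For results about one term with contingent matrix $\alpha$ this is no restriction, since we can take $\mathsf A=\{\alpha\}$.

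The closest earlier work is \cite{SS}. Besides classifying simple terms, it shows that terms with only $K$ operators or only $L$ operators are successful, examines several individual compound terms, and gives partial results on conjunctions of simple terms. Its proofs of success show that the witnesses of the $L$ operators survive the announcement. Proposition~\ref{prop:suff} below develops that idea, and our main work lies in the converse. For arbitrary multi-agent formulas, success is decidable but PSPACE-complete \cite{holliday}. Later work studies truth patterns under iterated announcements \cite{lies}, unknowability and self-refutation \cite{yamada1}, and announcements as operators, where success corresponds to idempotence \cite{yamada2}. We know of no earlier classification of compound terms.

As a tool we need a calculus for implication between terms. Strings of modalities have been studied proof-theoretically by Do\v sen and Petri\'c \cite{dosen}, and Li and Wang \cite{liwang} axiomatize a multi-agent syllogistic over such strings using a canonical model of types. We need a cut-free calculus and one particular tree model, so we give full proofs. They follow the familiar pattern of Whitman's treatment of free lattices \cite{whitman}. Parts (a) and (b) of Lemma~\ref{lem:cut} are instances of the S5 rules of Ohnishi and Matsumoto \cite{OM}.

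\section{Characterization of $\mathcal L_{\mathrm{sterm}}$}

\subsection{Implication between terms}

\begin{definition}[\textbf{Cancellation}]
The partial maps $t\mapsto t^+$ and $t\mapsto t^-$ are undefined on matrices, and are otherwise given by
\begin{align*}
(K_as)^+&=s, & (L_as)^+&=\text{the first term with head $a$ among }s,s^+,s^{++},\ldots,\\
(L_as)^-&=s, & (K_as)^-&=\text{the first term with head $a$ among }s,s^-,s^{--},\ldots.
\end{align*}
In the right-hand column, the value is undefined if there is no such term. We put $U(t)=\{t,t^+,t^{++},\ldots\}$ and $D(t)=\{t,t^-,t^{--},\ldots\}$.
\end{definition}

When defined, $t^+$ and $t^-$ are proper subterms of $t$. By induction on length, $t\to t^+$ and $t^-\to t$ are valid. Indeed, if $s$ implies a term $r$ with head $a$, then $L_as$ implies $L_ar\equiv r$, and dually for $K_a$.

\begin{definition}[\textbf{Order on terms}]
The relation $\sq$ is the least relation on terms such that
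\begin{enumerate}[(R1)]
\item $\alpha\sq\beta$ if $\alpha,\beta$ are matrices and $\alpha\to\beta$ is a tautology;
\item $Es\sq Et$ if $s\sq t$, for every operator $E$;
\item $s\sq t$ if $s^+\sq t$;
\item $s\sq t$ if $s\sq t^-$.
\end{enumerate}
\end{definition}

Thus $s\sq t$ iff there are $s'\in U(s)$ and $t'\in D(t)$ such that $s'\sq t'$ has a derivation ending in (R1) or (R2). We call $(s',t')$ a \emph{matching pair}. Since $D(L_as)=\{L_as\}\cup D(s)$, we obtain:
\begin{equation}\label{eq:inv}
\text{if } g\sq L_as\text{ and }g\not\sq s,\text{ then }U(g)\text{ contains a term }L_ar\text{ with }r\sq s.
\end{equation}
The relation $\sq$ is reflexive. It is reversed by exchanging $K$ with $L$ and negating the matrices, an operation we call \emph{duality}.

\begin{lemma}\label{lem:cut}
(a) If $s\sq t$ and $t$ has head $a$, then $L_as\sq t$.
(b) If $s\sq t$ and $s$ has head $a$, then $s\sq K_at$.
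(c) The relation $\sq$ is transitive.
\end{lemma}

\begin{proof}
(a) Take a matching pair $(s',t')$. If $t'$ has head $a$, then so does $s'$. Hence $s'\in U(L_as)$, and the same pair shows $L_as\sq t$. Otherwise let $r$ be the last term with head $a$ that precedes $t'$ in the sequence $t,t^-,\ldots$. As $r^-$ does not have head $a$, we have $r=L_a(r^-)$. Since $t'\in D(r^-)$, we have $s\sq r^-$. Now (R2) gives $L_as\sq r$, and (R4) gives $L_as\sq t$. Part (b) is dual.

(c) Let $s\sq r\sq t$. We use induction on $|r|$, with a secondary induction on $|s|+|t|$. If the first derivation ends in (R3), or the second in (R4), apply the secondary hypothesis and then the same rule. Assume neither happens. If $r$ is a matrix, both derivations are instances of (R1) and we are done. Otherwise, by duality, let $r=L_ar'$. The second derivation ends in (R2) or (R3), and in both cases $r'\sq t$: in the former because $r'\sq t^-$, in the latter because $r^+\in U(r')$.

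If the first derivation ends in (R4), then $s\sq r'\sq t$ and the main hypothesis applies. Otherwise $s=L_as'$ with $s'\sq r'$. If the second derivation ends in (R2), use the main hypothesis and (R2). If it ends in (R3), then $s'\sq r'\sq r^+$, so $s'\sq r^+$. By (a), $s\sq r^+$. Since $r^+\sq t$ and $|r^+|<|r|$, we conclude $s\sq t$. \qed
\end{proof}

For a set $\Gamma$ of terms, let $\up\Gamma=\{t: s\sq t\text{ for some }s\in\Gamma\}$ and $L_a\Gamma=\{L_as:s\in\Gamma\}$, and let $\Gamma^a$ be the set of members of $\Gamma$ with head $a$. Lemma~\ref{lem:cut} and $s\sq L_as$ give
\begin{equation}\label{eq:gen}
\up\big((\up\Gamma)^a\big)=\up L_a\Gamma.
\end{equation}

\begin{definition}[\textbf{Tree model}]
Let $\Phi$ be a finite nonempty set of terms. A label is the empty set, a singleton set of terms, or $\Phi$ itself. The model $M_\Phi$ is a tree in which each world $x$ has a set $T(x)$ of terms, its type. The root $o$ has type $\up\Phi$. For each world $x$, each agent $a$ such that $x$ is not itself an $a$-child, and each label $\Lambda$ with $L_a\Lambda\subseteq T(x)$, the world $x$ has one $a$-child with label $\Lambda$ and type
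\[\up\big(\Lambda\cup T(x)^a\big).\]
An $R_a$-class consists of a world that is not an $a$-child together with all its $a$-children. The valuation at $x$ makes exactly those members of $\mathsf A$ true that lie in $T(x)$. This is possible because $\mathsf A$ is free.
\end{definition}

\begin{lemma}\label{lem:truth}
In $M_\Phi$, the set $T(x)^a$ is constant on each $R_a$-class. For every term $t$, we have $M_\Phi,x\models t$ iff $t\in T(x)$.
\end{lemma}

\begin{proof}
Let $y$ be an $a$-child of $x$ with label $\Lambda$. Clearly $T(x)^a\subseteq T(y)^a$. Conversely, let $r\in T(y)^a$, say $s\sq r$ with $s\in\Lambda\cup T(x)^a$. Then $L_as\in T(x)$, and $L_as\sq r$ by Lemma~\ref{lem:cut}(a). So $r\in T(x)$.

The second claim is proved by induction on $t$, and holds for matrices by construction. Consider an $R_a$-class, and let $\Gamma$ be the common value of $T(x)^a$ on it. If $K_as\in\Gamma$, then $s$ lies in every type of the class. Conversely, if $s$ lies in the type $\up\Gamma$ of the child with empty label, then $K_as\in\Gamma$ by Lemma~\ref{lem:cut}(b). If $L_as\in\Gamma$, the class contains a child with label $\{s\}$. Conversely, if $s$ lies in some type of the class, then so does $L_as$, and hence $L_as\in\Gamma$. \qed
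\end{proof}

\begin{proposition}
The implication $s\to t$ is valid iff $s\sq t$.
\end{proposition}

\begin{proof}
The four rules are sound. If $s\not\sq t$, the root of $M_{\{s\}}$ satisfies $s$ and not $t$. \qed
\end{proof}

We use this proposition below without further mention.

\subsection{Reduced terms and residues}

\begin{definition}[\textbf{Reduced term}]
A term is reduced if it has no subterm $s$ with $s\equiv s^+$ or $s\equiv s^-$.
\end{definition}

Subterms of reduced terms are reduced. Adjacent operators of a reduced term have different agents, since $K_as\equiv s\equiv L_as$ when $s$ has head $a$. There are other redundancies too: for example, $L_1K_2L_1K_2p\equiv L_1K_2p$.

\begin{lemma}\label{lem:red}
(a) Every term is equivalent to exactly one reduced term, and that term is strictly shorter than every other term equivalent to it.
(b) If $t$ is reduced and $L_at\sq t$, then $t$ has head $a$.
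\end{lemma}

\begin{proof}
(a) A term that is not reduced can be shortened by replacing a subterm with an equivalent one. So it suffices to show that equivalent reduced terms $s,t$ are equal. A derivation of $s\sq t$ cannot end in (R3), for then $s\sq s^+\sq t\sq s$. Likewise it cannot end in (R4), and the same holds for $t\sq s$. Hence either $s$ and $t$ are equivalent matrices, and so are equal, or $s=Es'$ and $t=Et'$ with $s'\equiv t'$. Induction finishes the proof.

(b) Consider the last rule in a derivation of $L_at\sq t$. Rule (R4) would give $t\sq L_at\sq t^-$, which is impossible. Rule (R2) gives the claim directly. With (R3), the subterm $(L_at)^+$ of $t$ is equivalent to $t$. It therefore equals $t$, and it has head $a$. \qed
\end{proof}

\begin{definition}[\textbf{Residue and rank}]
The residue $\tau(t)$ is the shortest member of $U(t)$. The rank $\rho(t)$ is the number of subterms of $t$ of the form $L_as$ for which $(L_as)^+$ is undefined.
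\end{definition}

By induction on length, $\rho$ is constant on $U(t)$. The rank of a subterm of $t$ is at most $\rho(t)$.

\begin{lemma}\label{lem:rank}
(a) If $s\sq t$, then $\rho(s)\le\rho(t)$.
(b) If $s\sq t$, then $\tau(s)\sq r$ for some subterm $r$ of $t$.
(c) If $r$ is a proper subterm of $\tau(t)$, then $\rho(r)<\rho(t)$, and hence $t\not\sq r$.
\end{lemma}

\begin{proof}
(a) Use induction on $|s|+|t|$. By the remarks above, the only case needing an argument is (R2) with $s=L_as'$, $t=L_at'$ and $s'\sq t'$. If $t^+$ is undefined, then $\rho(s)\le\rho(s')+1\le\rho(t')+1=\rho(t)$. Otherwise $s\sq t^+$ by transitivity, so $\rho(s)\le\rho(t^+)=\rho(t)$.

(b) Use induction on the derivation. If $\tau(s)=s$, take $r=t$. Otherwise $\tau(s)=\tau(s^+)=\tau(s')$, where $s=Es'$. In each of (R2)--(R4), the induction hypothesis for the premise then gives the claim.

(c) Here $\tau(t)$ has positive length and $\tau(t)^+$ is undefined. So $\tau(t)$ begins with an $L$, and is counted in $\rho(t)$ but not in $\rho(r)$. \qed
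\end{proof}

\subsection{Successful single term formulas}

\begin{definition}[\textbf{History terms and support}]
For $v=E_1\ldots E_m\alpha$ with agents $a_1,\ldots,a_m$, and for $0\le k\le l\le m$, put
\[h_{k,l}(v)=L_{a_l}L_{a_{l-1}}\ldots L_{a_{k+1}}\,v_k .\]
In particular $h_{l,l}(v)=v_l$. The term $v$ supports a term $t$ if, for every $L$-position $i$ of $v$,
\[t\text{ has head }a_i\qquad\text{or}\qquad h_{k,i}(v)\sq t\ \text{ for some $k$ with }1\le k\le i.\]
\end{definition}

The term $h_{k,l}(v)$ says that one can retrace steps $l,l-1,\ldots,k+1$ in the evaluation of $v$ and arrive at a world satisfying $v_k$.

\begin{theorem}\label{thm:main}
A term with contingent matrix is successful iff its reduced form $t$ is supported by the residue $\tau(t)$. For a term of length $n$ whose matrix is known to be contingent, this can be decided in $O(n^3)$ steps.
\end{theorem}

\begin{example}
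All the following terms are reduced.
\begin{enumerate}
\item The residue of $K_1L_2p$ is $L_2p$, and $p\not\sq K_1L_2p$. So the term is unsuccessful.
\item The residue of $K_1L_2K_1p$ is $L_2K_1p$, and $K_1p\sq K_1L_2K_1p$. So the term is successful. This and the previous item agree with \cite{SS}.
\item The residue of $K_3L_1K_2K_1p$ is $p$. So the term is successful.
\item The term $t=L_3L_1K_2L_1p$ is its own residue, and it is successful. Position $1$ carries the head, and $h_{2,2}(t)\in D(t)$. At position $4$ we have $h_{4,4}(t)=p\not\sq t$, but $h_{2,4}(t)=L_1L_2K_2L_1p\equiv t^-\sq t$.
\item The residue of $K_1K_2L_1p$ is $L_1p$, so the term is successful. This corrects \cite[Proposition 3.6]{SS}, which asserts the opposite. To check it directly, note that the announcement keeps whole $R_1$-classes, each containing a $p$-world. So $L_1p$ holds everywhere afterwards.
\end{enumerate}
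\end{example}

We prove both directions for finite sets of terms, so that they can be used again in Section 4. A \emph{residue of $\Phi$} is the residue of a member of $\Phi$.

\begin{proposition}\label{prop:suff}
Let $\Phi$ be a finite nonempty set of terms and $\phi=\bigwedge\Phi$. If a residue $v$ of $\Phi$ supports every member of $\Phi$, then $v$ holds at every world of $M|_\phi$, for every model $M$.
\end{proposition}

\begin{proof}
Let $v=E_1\ldots E_m\alpha$ and $N=M|_\phi$. Call a sequence $x_0,\ldots,x_l$ of worlds of $N$ \emph{good} if $x_{k-1}R_{a_k}x_k$ for $1\le k\le l$ and $M,x_k\models v_k$ for $0\le k\le l$. Since $\phi$ implies $v$, every world of $N$ forms a good sequence with $l=0$. It thus suffices to show, by downward induction on $l$, that $N,x_l\models v_l$ for every good sequence.

For $l=m$ this is clear. Let $l<m$ and $i=l+1$. If $i$ is a $K$-position, every $R_{a_i}$-neighbour of $x_l$ in $N$ extends the sequence to a good one, and the claim follows.

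If $i$ is an $L$-position, choose $y$ in $M$ with $x_lR_{a_i}y$ and $M,y\models v_i$. By symmetry of the relations, $M,y\models h_{k,i}(v)$ for all $k\le i$. Each $t\in\Phi$ either follows from one of these terms, or has head $a_i$ and so passes from $x_l$ to $y$. Hence $y$ belongs to $N$. It extends the sequence to a good one, so $N,y\models v_i$ and $N,x_l\models v_l$. \qed
\end{proof}

For the converse we must exclude the possibility that a deleted witness is replaced by some other world. The next lemma will show that, for a reduced term, neither the current world nor a witness for a strictly stronger term is available in the tree model.

\begin{lemma}\label{lem:rigid}
Let $v$ be reduced, let $E_l=L_a$ be one of its operators, and let $h=h_{k,l-1}(v)$ with $0\le k<l$. Then (a) $h\not\sq v_l$, and (b) if $h\sq L_as$ and $s\sq v_l$, then $s\equiv v_l$.
\end{lemma}

\begin{proof}
Let $\mathbf K$ be the possibly empty string $K_{a_{k+1}}\ldots K_{a_{l-1}}$. Suppose $u$ is a term with $h\sq u\sq v_{l-1}$. By (\ref{eq:adj}) and monotonicity,
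\[v_k\sq\mathbf Ku\sq\mathbf Kv_{l-1}\sq v_k .\]
By Lemma~\ref{lem:red}(a), $v_k$ is the unique shortest term in its equivalence class. As $|\mathbf Kv_{l-1}|=|v_k|$, it follows that
\begin{equation}\label{eq:rigid}
|u|\ge|v_{l-1}|\qquad\text{and}\qquad v_k=\mathbf Kv_{l-1}.
\end{equation}
The choice $u=v_l$ would contradict (\ref{eq:rigid}). This proves (a).

For (b), part (a) gives $h\not\sq s$. By (\ref{eq:inv}) there is $u=L_ar\in U(h)$ with $r\sq s$. Then $h\sq u\sq v_{l-1}$, so (\ref{eq:rigid}) holds.

We claim that $u$ is a subterm of $v_k$. This is clear if $k=l-1$. Otherwise we use the inclusion
\[U(h_{k,j}(v))\subseteq\{h_{k,j}(v)\}\cup U(v_k)\qquad(j>k).\]
It is immediate for $j=k+1$. For larger $j$ it follows by induction: the term $h_{k,j}(v)^+$, if defined, is a member of $U(h_{k,j-1}(v))$ with head $a_j\neq a_{j-1}$, and so lies in $U(v_k)$. Now $u\ne h$, because their heads are $a_l$ and $a_{l-1}$. Hence $u\in U(v_k)$, which proves the claim.

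So $u$ is a subterm of $\mathbf Kv_{l-1}$ that begins with an $L$ and has length at least $|v_{l-1}|$. Therefore $u=v_{l-1}$, and $v_l=r\sq s$. \qed
\end{proof}

\begin{definition}[\textbf{Normal sets and critical residues}]
A finite nonempty set $\Phi$ of terms is normal if its members are reduced and pairwise incomparable under $\sq$. A residue $v$ of $\Phi$ is critical if there is no residue $u\ne v$ of $\Phi$ with $u\sq v_k$ for some $k\geq 0$.
\end{definition}

\begin{proposition}\label{prop:nec}
Let $\Phi$ be normal. If some critical residue $v$ fails to support some $t^*\in\Phi$, then $\phi=\bigwedge\Phi$ is unsuccessful.
\end{proposition}

\begin{proof}
Write $v=E_1\ldots E_m\alpha$; this term is reduced. Let $i$ be an $L$-position of $v$ at which support for $t^*$ fails. Let $N=M_\Phi|_\phi$. By Lemma~\ref{lem:truth}, a world $x$ belongs to $N$ iff $\Phi\subseteq T(x)$. In particular the root $o$ belongs to $N$. Since $\phi$ implies $v$, it suffices to show $N,o\not\models v$.

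\smallskip\noindent\emph{Step 1. If $t\in\Phi$ and $t\sq v_l$, then $\tau(t)=v$ and $l=0$.}

The first conclusion follows from Lemma~\ref{lem:rank}(b), since $v$ is critical. The second then follows from Lemma~\ref{lem:rank}(c).

\smallskip\noindent\emph{Step 2. If $x$ belongs to $N$ and $N,x\models v_l$, then $v_l\in T(x)$.}

We use downward induction on $l$. The cases of a matrix and of an $L$ operator follow from Lemma~\ref{lem:truth}. Let $v_l=K_av_{l+1}$. Since $L_a\Phi\subseteq T(x)^a$, the $R_a$-class of $x$ contains an $a$-child $y$ with label $\Phi$. This world belongs to $N$, so by induction
\[v_{l+1}\in T(y)=\up\big(\Phi\cup T(x)^a\big).\]
By Step 1, $v_{l+1}\notin\up\Phi$. Hence $r\sq v_{l+1}$ for some $r\in T(x)^a$, and $r\sq v_l$ by Lemma~\ref{lem:cut}(b).

\smallskip
We now single out certain worlds of $M_\Phi$. The root is the only \emph{$0$-world}. For $1\le l\le i$, an \emph{$l$-world} is an $a_l$-child of an $(l-1)$-world whose label is $\Phi$ if $l$ is a $K$-position, and is $\{s\}$ for some $s\equiv v_l$ if $l$ is an $L$-position. By (\ref{eq:gen}), every $l$-world has type $\up G_l$, where $G_0=\Phi$ and
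\[
G_l=\begin{cases}L_{a_l}G_{l-1}\cup\Phi&\text{if $l$ is a $K$-position,}\\
L_{a_l}G_{l-1}\cup\{v_l\}&\text{if $l$ is an $L$-position.}\end{cases}
\]
Each member of $G_l$ is of one of two kinds. The \emph{first kind} consists of members of $\Phi$ prefixed by zero or more $L$ operators. The \emph{second kind} consists of terms $h_{k,l}(v)$ with $1\le k\le l$. Since adjacent agents of $v$ differ, an $(l-1)$-world is not an $a_l$-child.

\smallskip\noindent\emph{Step 3. No $i$-world belongs to $N$.}

Otherwise $g\sq t^*$ for some $g\in G_i$. By the choice of $i$, the term $g$ is not of the second kind. As $i$ is an $L$-position, $g=L_{a_i}g'$ with $t\sq g'$ for some $t\in\Phi$. Then $t\sq L_{a_i}t\sq t^*$, so $t=t^*$ by normality. By Lemma~\ref{lem:red}(b), $t^*$ has head $a_i$. This contradicts the choice of $i$.

\smallskip\noindent\emph{Step 4. Let $l\le i$ and $E_l=L_a$. If $x$ is an $(l-1)$-world, $xR_ay$ and $v_l\in T(y)$, then $y$ is an $l$-world.}

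No $g\in G_{l-1}$ satisfies $g\sq v_l$. This follows from Step 1 for the first kind and from Lemma~\ref{lem:rigid}(a) for the second. So $v_l\notin T(x)$. Hence $y$ is an $a$-child of $x$, and its label contains a term $s\sq v_l$. By Step 1, $s\notin\Phi$, so the label is $\{s\}$. We must show $s\equiv v_l$.

Since $L_as\in T(x)$, there is $g\in G_{l-1}$ with $g\sq L_as$. If $g$ is of the second kind, apply Lemma~\ref{lem:rigid}(b). Suppose $g$ is of the first kind, obtained from $t\in\Phi$. Then $t\sq g\sq L_as\sq v_{l-1}$. Step 1 gives $\tau(t)=v$ and $l=1$, and also $t\not\sq s$. By (\ref{eq:inv}) there is $L_ar\in U(t)$ with $r\sq s\sq v_1$. By Lemma~\ref{lem:rank},
\[\rho(r)\le\rho(v_1)<\rho(t)=\rho(L_ar).\]
So $(L_ar)^+$ is undefined, which means that $L_ar=\tau(t)=v$. Thus $v_1=r\sq s$.

\smallskip\noindent\emph{Step 5. We have $N,o\not\models v$.}

Suppose otherwise. Starting from $x_0=o$, we find for each $l\le i$ an $l$-world $x_l$ in $N$ with $N,x_l\models v_l$. If $l$ is a $K$-position, take the $a_l$-child of $x_{l-1}$ with label $\Phi$. It exists because $\Phi\subseteq T(x_{l-1})$, and it belongs to $N$. If $l$ is an $L$-position, take a witness in $N$ for $N,x_{l-1}\models L_{a_l}v_l$. By Steps 2 and 4 it is an $l$-world. The world $x_i$ contradicts Step 3. \qed
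\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The set $\{t\}$ is normal, and its only residue $\tau(t)$ is critical. If $\tau(t)$ does not support $t$, then $t$ is unsuccessful by Proposition~\ref{prop:nec}. If it does, then $\tau(t)$ holds throughout $M|_t$ by Proposition~\ref{prop:suff}. Truth throughout a model is preserved by prefixing operators, so $t$ holds throughout $M|_t$.

For the time bound, take two terms of length $O(n)$. The maps $+$ and $-$ on their subterms, and then the table of $\sq$ on all pairs of subterms, can be computed from the definitions in $O(n^2)$ steps. The reduced form is computed from the inside out. If $s$ is reduced, then either $Es$ is reduced, or it is equivalent to $(Es)^+$ or $(Es)^-$, which is a subterm of $s$ and so is reduced. This takes $O(n)$ tables. Finally, let $v=\tau(t)$ have length $m$. For fixed $k$, all the terms $h_{k,i}(v)$ are subterms of $h_{k,m}(v)$, so $m$ further tables decide support. \qed
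\end{proof}

\subsection{The case of two agents}

For two agents the criterion can be stated without the order $\sq$. Let $t=E_1\ldots E_n\alpha$ use only the agents $1$ and $2$, with $n\ge1$ and $\alpha$ contingent. After deleting each operator that is immediately followed by one of the same agent, we may assume that $t$ is \emph{alternating}, that is, $a_i\ne a_{i+1}$ for all $i$. We then omit the agents from the notation.

For $0\le i\le n-1$, let $\sigma_i$ be the number of $L$ operators minus the number of $K$ operators in $E_1\ldots E_i$. The innermost operator is never counted. Let $b$ be the last index at which $\sigma$ is least, and $c$ the last index at which it is greatest.

\begin{definition}[\textbf{Fold}]
A fold of $t$ is a block $L^rK^rL^r$ or $K^rL^rK^r$, with $r\ge1$, of consecutive operators in $E_1\ldots E_{n-1}$. Removing the fold means replacing it by $L^r$ or $K^r$ respectively.
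\end{definition}

\begin{theorem}\label{thm:two}
Let $t$ be an alternating two-agent term of positive length with contingent matrix. Removing a fold gives an equivalent term. If $t$ has no fold, then $t$ is successful iff
\[|i-c|\le\sigma_c\qquad\text{for every even $L$-position }i>b.\]
\end{theorem}

\begin{proof}
We begin with three observations. Call $\eta(t)=\sigma_{n-1}$ the \emph{height} of $t$.

\smallskip\noindent(A) \emph{If alternating terms $s\sq t$ both end in $E_n\alpha$, then $\eta(s)\le\eta(t)$.}
Take $\mathbb Z$ as the set of worlds, with classes $\{2j-1,2j\}$ for $a_n$ and $\{2j,2j+1\}$ for the other agent. Make $\alpha$ true exactly on $(-\infty,0]$. Then $E_n\alpha$ defines the same half-line, and each further $L$ or $K$ moves its endpoint by $+1$ or $-1$ respectively. So $s$ and $t$ define $(-\infty,\eta(s)]$ and $(-\infty,\eta(t)]$.

\smallskip\noindent(B) \emph{Deleting a block $KL$ from $E_1\ldots E_{n-1}$ gives a term $\sq t$, and deleting a block $LK$ gives a term $\sqsupseteq t$.}
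Indeed, $L_aK_{a'}s\sq s\sq K_aL_{a'}s$ whenever $s$ has head $a$.

\smallskip\noindent(C) \emph{The set $U(t)$ consists of the $t_i$ with $i<n$ and $\sigma_i=\min(\sigma_0,\ldots,\sigma_i)$, together with $\alpha$ if $t_{n-1}$ is among them and $E_n$ is a $K$.}
This follows by induction on $n$, and is immediate if $n=1$ or $E_1$ is a $K$. Suppose $n>1$ and $E_1$ is an $L$. For $i<n$, the term $t_i$ has head $a_1$ iff $\sigma_i$ is even. The description of $U(t_1)$ then shows that $t^+=t_i$ for the least $i\ge1$ with $\sigma_i=0$, and that $t^+$ is undefined if there is no such $i$. This gives (C).

Consequently $\tau(t)=t_b$, except that $\tau(t)=\alpha$ when $b=n-1$ and $E_n$ is a $K$. The duals of this fact and of Lemma~\ref{lem:rank}(c) give:
\begin{equation}\label{eq:c}
\text{if }t_k\sq t,\text{ then either }k\le c,\text{ or }c=n-1\text{ and }k=n.
\end{equation}

\smallskip\noindent\emph{Folds can be removed.}
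The block $L^r$ is obtained from $L^rK^rL^r$ by $r$ deletions of $KL$, and also by $r$ deletions of $LK$. By (B), the two terms are equivalent. The other kind of fold is dual. (This is the usual identity $fgf=f$ for adjoint maps.)

\smallskip\noindent\emph{A term without folds is reduced.}
Its subterms have no folds either, so by duality it suffices to refute $t^+\sq t$. For $n=1$, use $\alpha\not\sq K_a\alpha$. If $n>1$ and $E_1$ is a $K$, use (A). So let $E_1$ be an $L$, and suppose $t^+=t_i\sq t$, where $i\geq1$ is least with $\sigma_i=0$. By (\ref{eq:c}) and $\sigma_c\geq1$, we have $i<c\le n-1$.

Suppose $E_{i+1}$ is a $K$. A derivation of $t_i\sq t$ must then end in (R3) or (R4). Both contradict (A), since $\eta(t_i^+)=\eta(t)+1$ and $\eta(t^-)=\eta(t_i)-1$.

Suppose $E_{i+1}$ is an $L$. Let $r_1,r_2,\ldots$ be the lengths of the maximal runs of operators of the same kind in $E_1\ldots E_{n-1}$. Then $r_2\le r_1$, since otherwise $i=2r_1$ and $E_{i+1}$ is a $K$. The absence of folds now forces $r_2>r_3>\cdots$. So $\sigma$ stays below $r_1$ after the index $r_1$. Hence $c=r_1<i$, a contradiction.

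\smallskip\noindent\emph{The criterion.}
Let $t$ have no fold. The positions whose agent differs from the head are the even ones. By Theorem~\ref{thm:main}, it suffices to show for each even $L$-position $i>b$ that
\begin{equation}\label{eq:two}
h_{k,i}(t)\sq t\text{ for some $k$ with }b<k\le i\qquad\text{iff}\qquad|i-c|\le\sigma_c .
\end{equation}
As $n\ge2$, we have $b\ne c$. Also $t_k\sq h_{k,i}(t)$, so (\ref{eq:c}) applies to any $k$ on the left of (\ref{eq:two}). If $c<b$, the left side is therefore false. So is the right side, because $i-c>b-c\ge\sigma_c-\sigma_b\ge\sigma_c$.

Let $b<c$. We claim that $E_{b+1}\ldots E_c$ consists of $L$ operators. It begins and ends with an $L$, so otherwise it has at least three runs. Since $\sigma_b$ is least and $\sigma_c$ is greatest, the second run is no longer than the first, and the last run but one is no longer than the last. A shortest interior run is then no longer than either neighbour, which gives a fold.

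Next, the alternating term $L^dt_c$ satisfies $L^dt_c\sq t$ iff $d\le\sigma_c$. Necessity follows from (A). For sufficiency, note that every final segment of $E_1\ldots E_c$ has at least as many $L$ as $K$ operators. Deleting blocks $KL$ preserves this property, so repeated deletion ends with $L^{\sigma_c}$. By (B), $L^dt_c\sq L^{\sigma_c}t_c\sq t$.

For $b<k\le\min(i,c)$ we have $t_k=L^{c-k}t_c$ and $L_{a_{k+1}}t_k\equiv t_k$. Hence $h_{k,i}(t)\equiv L^dt_c$, where $d=c-i$ if $k=i$, and $d=(c-k)+(i-k-1)$ if $k<i$. If $i\le c$, the least value of $d$ is $c-i$, and (\ref{eq:two}) follows. If $i>c$, the least value is $i-c-1$. Since $i$ is even and $c$ has the parity of $\sigma_c$, the condition $i-c-1\le\sigma_c$ is equivalent to $i-c\le\sigma_c$. Finally, by (\ref{eq:c}), an index $k>c$ can occur on the left of (\ref{eq:two}) only if $i=n=c+1$. In that case $k=c$ already works. \qed
\end{proof}

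\section{Characterization of Conjunctions in $\mathcal L_{\mathrm{mterm}}$}

Following \cite{SS}, we turn from terms to the class $\mathcal L_{\mathrm{mterm}}$ of their Boolean combinations, and consider conjunctions. The conjuncts may be compound, and may share agents and matrices. Every nonempty conjunction of terms over a free set is equivalent to the conjunction of a normal set: reduce each conjunct, and keep those that are minimal under $\sq$.

\begin{theorem}\label{thm:conj}
Let $\Phi$ be a normal set of terms whose matrices belong to a free set. Then $\bigwedge\Phi$ is successful iff every critical residue of $\Phi$ supports every member of $\Phi$. Given the implications between the matrices, success of a conjunction of terms over a free set is decidable in polynomial time.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:nec}. For sufficiency, write $u\prec v$ if $u,v$ are distinct residues of $\Phi$ and $u\sq v_k$ for some $k$. By Lemma~\ref{lem:rank}, this implies $\rho(u)\le\rho(v)$, with strict inequality if $k>0$. So a $\prec$-cycle would consist of equivalent reduced terms, contradicting Lemma~\ref{lem:red}(a). Thus $\prec$ is acyclic, and its minimal elements are the critical residues.

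Let $N=M|_{\bigwedge\Phi}$. By Proposition~\ref{prop:suff}, the critical residues hold throughout $N$. If $u$ holds throughout $N$ and $u\sq v_k$, then so does $v_k$, and hence so does $v$. By induction along $\prec$, all residues hold throughout $N$. Therefore all members of $\Phi$ do.

Normalizing and checking the condition take polynomially many tests of $\sq$, each on terms of linear length. \qed
\end{proof}

\begin{example}
The conjunction $L_1L_2p\land L_2L_1p$ is successful, because each of $L_1p$, $L_2p$ and $p$ implies both conjuncts. The conjunction $L_1L_2p\land L_2L_1q$ is unsuccessful, because its first conjunct is a critical residue that does not support the second. In $p\land L_1L_2K_3K_4p$ the only critical residue is $p$, so this conjunction is successful. Hence \cite[Proposition 4.3(3)]{SS}, which declares conjunctions of this shape unsuccessful, needs a restriction on the matrices.
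\end{example}

For free matrices, the next corollary extends \cite[Proposition 4.1]{SS} from simple terms to all terms.

\begin{corollary}
A nonempty conjunction of unsuccessful terms whose matrices belong to a free set is unsuccessful.
\end{corollary}

\begin{proof}
Pass to a normal set $\Phi$, whose members are still unsuccessful. Since $\prec$ is acyclic, some $t\in\Phi$ has a critical residue. By Theorem~\ref{thm:main}, this residue does not support $t$. Now apply Theorem~\ref{thm:conj}. \qed
\end{proof}

\section{Other results}

It is observed in \cite{SS} that successful simple terms are super-successful. This fails for compound terms.

\begin{example}
Take four worlds with $R_1$-classes $\{w_1\},\{w_2,w_3\},\{w_4\}$ and $R_2$-classes $\{w_1,w_2\},\{w_3,w_4\}$. Let $p$ hold exactly at $w_1$ and $w_3$. The successful term $K_1K_2L_1p$ holds exactly at $w_1$, but it fails at $w_1$ in the submodel on $\{w_1,w_2\}$.
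\end{example}

For super-success, every $L$-position must be tested, and the head gives no exemption.

\begin{theorem}\label{thm:super}
A reduced term $t$ with contingent matrix is super-successful iff, for every $L$-position $i$ of $t$, there is $k$ with $0\le k\le i$ and $h_{k,i}(t)\sq t$.
\end{theorem}

\begin{proof}
Assume the condition, and let $M|_t\subseteq N\subseteq M$. Define good sequences in $N$ as in Proposition~\ref{prop:suff}, with $v=t$. At a $K$-position, every neighbour in $N$ extends a good sequence. At an $L$-position $i$, a witness in $M$ satisfies all the terms $h_{k,i}(t)$. It therefore satisfies $t$, lies in $N$, and extends the sequence. The same downward induction shows that $M,x\models t$ implies $N,x\models t$.

Conversely, suppose the condition fails at $i$. Let $N$ be the submodel of $M_{\{t\}}$ consisting of the worlds satisfying $t$ and all children with empty label. For $x$ in $N$, downward induction on $l$ shows that $N,x\models t_l$ implies $t_l\in T(x)$. Indeed, if $t_l=K_at_{l+1}$, the $a$-child with empty label in the class of $x$ gives $t_{l+1}\in\up(T(x)^a)$, and Lemma~\ref{lem:cut}(b) applies. The other cases follow from Lemma~\ref{lem:truth}.

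Define $l$-worlds as in Proposition~\ref{prop:nec}, with $v=t$, but use the empty label at $K$-positions. By (\ref{eq:gen}), an $l$-world has type $\up G$ for some $G\subseteq\{h_{k,l}(t):0\le k\le l\}$. An $i$-world thus fails $t$ and has a nonempty label, so it is not in $N$.

Suppose $N,o\models t$. For each $l\le i$ we find an $l$-world $x_l$ in $N$ with $N,x_l\models t_l$, which is a contradiction for $l=i$. Start with $x_0=o$. At a $K$-position, take the $a_l$-child of $x_{l-1}$ with empty label. If $E_l=L_a$, take a witness $y$ in $N$, so that $t_l\in T(y)$. By Lemma~\ref{lem:rigid}(a), $t_l\notin T(x_{l-1})$. Hence $y$ is an $a$-child of $x_{l-1}$ with a label $\{s\}$, where $s\sq t_l$ and $L_as\in T(x_{l-1})$. By Lemma~\ref{lem:rigid}(b), $s\equiv t_l$, so $y$ is an $l$-world. \qed
\end{proof}

A finite automaton can check whether some $L$ lies in the scope of a $K$. For compound terms, even a pushdown automaton cannot recognize success.

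\begin{theorem}\label{thm:cf}
The set of strings $w\in\{K_1,L_1,K_2,L_2\}^*$ such that $wp$ is successful is not context-free.
\end{theorem}

\begin{proof}
Let $P$ be the set of patterns $L^xK^yL^z$, with $x,y\ge1$ and $z\ge2$, whose alternating terms are successful. It arises from the set in the theorem by intersecting with a regular language and erasing the agents. So it suffices to show that $P$ is not context-free. In the following three cases there is no fold, and Theorem~\ref{thm:two} applies.
\begin{enumerate}[(i)]
\item For $m\ge3$, the pattern $L^{m-2}K^mL^{m+1}$ is in $P$. Here $b=2m-2$, $c=3m-2$ and $\sigma_c=m-2$, and the even positions $i>b$ satisfy $2m\le i\le3m-1$.
\item If $z\le y$ and $x<y+z-1$, the pattern is not in $P$. Here $c=\sigma_c=x$ and $b\le x+y$. The last even position $i$ is an $L$-position with $i>b$ and $i-c\ge y+z-1>\sigma_c$.
\item If $z>y>x+2$, the pattern is not in $P$. Here $b=x+y$ and $c-\sigma_c=2y$. The first even position $i>b$ is an $L$-position with $i\le x+y+2<c-\sigma_c$.
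\end{enumerate}
Suppose $P$ is context-free, with pumping constant $q$. Apply the pumping lemma to the pattern in (i) with $m=q+3$. Each pumped factor lies within one of the three runs. So pumping changes $(x,y,z)$ by multiples of a vector $(d_1,d_2,d_3)\ne0$ of nonnegative integers with $d_1+d_2+d_3\le q$ and $d_1d_3=0$.

If $d_2=0$, pump down. The result falls under (iii) if $d_1>0$, and under (ii) if $d_3>0$. If $d_2>0$, pump up once. The result falls under (ii) if $d_3<d_2$. Otherwise $d_1=0$, and it falls under (iii). In every case we leave $P$, a contradiction. \qed
\end{proof}

\section{Discussion of the General Case and Conclusion}

We have characterized success and super-success for all single term formulas of multi-agent S5, and success for their conjunctions over free matrices. In the two-step programme proposed in \cite{SS}, one first seeks a normal form built from single term formulas and then classifies the resulting formulas. Our results complete the second step for the building blocks, and for the conjunctions just described.

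The counter-models depend on one feature of these fragments. By Lemma~\ref{lem:truth}, a conjunction of terms over a free set has a model satisfying only those terms that follow from a single conjunct. Without freeness this fails: $K_ap\land L_aq$ implies $L_a(p\land q)$, although neither conjunct does. Disjunctions also fall outside the method, since $p\lor q$ implies neither $p$ nor $q$, while each of its models satisfies one of them. Conjunctions over arbitrary matrices and disjunctions of terms are therefore the next cases to consider. They, and the syntactic characterization of success for the full multi-agent language, are not settled here.

\end{document}
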